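# Video Distribution Over Trees of Gateways: The Price of Depth

Claude

*Autonomous unpublished manuscript*

**Abstract**

A server multicasts video streams down a tree of gateways. Each node receives a subset of its parent's streams, subject to budget constraints, and has an additive utility for what it receives. The objective is to maximize total utility. Patt-Shamir and Rawitz studied trees of depth one. We show how the approximability of the problem depends on the depth $h$.

If all streams have the same bitrate, we give a 2-approximation for every depth and prove that $2-\varepsilon$ is NP-hard. In this case we also find the exact threshold for every set of permitted non-root capacities that contains 1. For unequal bitrates no constant ratio is possible unless P = NP. With one cost measure a ratio of $\Omega(h/\log h)$ is NP-hard, with two measures $\lfloor h/2\rfloor-\varepsilon$ is NP-hard, and with $m$ measures $O(mh)$ is attainable. The dependence on depth disappears if budgets may be exceeded by a factor $1+\delta$. We then obtain ratio $O(m/\delta)$ at every depth, and prove that $\Omega(1/\delta)$ is NP-hard even for $m=1$. The algorithms are randomized, and the hardness results are for fixed values of the parameters.

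**Keywords:** Approximation Algorithms, Ballot Theorem, Hardness of Approximation, Multicast, Resource Augmentation.

## 1 Introduction

Television reaches its viewers through a hierarchy. A head-end feeds regional hubs, the hubs feed neighborhood gateways, and the gateways feed households. A node can forward only streams that it receives, and it pays for a stream once, however many of its descendants watch it. Since bandwidth and processing power are limited at every level, each node must choose streams on behalf of its whole subtree.

Patt-Shamir and Rawitz [14] modeled one layer of this hierarchy by the Multi-Budget Multi-Client Distribution problem (MMD). Their server may stand for a head-end or for a gateway. In a real network the layers interact, because the value of a stream to a gateway depends on what the nodes below can carry. Even a constant loss per layer could compound to a loss exponential in the depth.

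In this paper we study the entire hierarchy. With equal bitrates, the total loss over any number of layers is exactly a factor of 2. With unequal bitrates, the loss grows almost linearly with the depth, even if every link measures a stream by the same number. A small amount of spare capacity stops this growth.

### 1.1 Our Results

We begin with a formal definition.

**Tree Multi-Budget Distribution (TMD)**

*Input:*

- A set $\mathcal S$ of streams, and a tree of depth $h$ whose root is the server.
- For each node $v$, a set of constraints $(c,B)$, where $c:\mathcal S\to\mathbb Q_{\ge0}$ is a cost function and $B$ is a budget. A node has at most one constraint per cost function.
- A utility $w_v(S)\ge0$ for each node $v$ and stream $S$. We say that $v$ *wants* $S$ if $w_v(S)>0$.

*Output:* sets $A(v)\subseteq\mathcal S$ maximizing $w(A)=\sum_v\sum_{S\in A(v)}w_v(S)$, such that

- $A(v)\subseteq A(u)$ whenever $u$ is the parent of $v$, and
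- $\sum_{S\in A(v)}c(S)\le B$ for every constraint $(c,B)$ of $v$.

Let $m$ be the largest number of distinct cost functions on a root-to-leaf path. For example, $m=1$ if bandwidth is the only resource. MMD with $m_s$ server budgets and $m_c$ capacities per user has $h=1$ and $m\le m_s+m_c$. A utility at an inner node can be moved to a new unconstrained child, so allowing such utilities is only a convenience.

An assignment is *$\delta$-feasible* if it is feasible after all budgets are multiplied by $1+\delta$. OPT always refers to the original budgets. Our algorithms are randomized and run in polynomial time, and their ratios refer to expected utility. Our lower bounds are NP-hardness results for gap problems, so they also apply to randomized algorithms unless NP $\subseteq$ BPP.

An instance is *uniform* if each node $v$ has only the constraint $|A(v)|\le K_v$, where $K_v$ is a positive integer or $\infty$. Let $\Pi$ be a unit-rate Poisson counting process. For a set $\mathcal K$ of positive integers define

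$$\beta(\mathcal K)=\int_0^1\Pr\big[\Pi(tk)<k\text{ for all }k\in\mathcal K\big]\,dt .$$

**Theorem 1.1.** *Fix $\varepsilon>0$.*

1. *Uniform TMD has a 2-approximation algorithm, and it is NP-hard to approximate within $2-\varepsilon$.*
2. *Let $1\in\mathcal K$. Uniform instances whose non-root capacities lie in $\mathcal K$ can be approximated within $1/\beta(\mathcal K)+\varepsilon$, and are NP-hard to approximate within $1/\beta(\mathcal K)-\varepsilon$.*

For $\mathcal K=\{1\}$ the threshold is $e/(e-1)$, as for Maximum Coverage. For $\mathcal K=\{1,2\}$ it is already $1/(\frac34-\frac54e^{-2})\approx1.72$.

Our second result concerns arbitrary costs. When there is a single cost function, its *spread* $\rho$ is the ratio between its largest and smallest positive values.

**Theorem 1.2.** *TMD has an $8m(h+1)$-approximation algorithm. With a single cost function it also has an $O(\log 2\rho)$-approximation algorithm. Conversely, for all sufficiently large fixed $h$ and $\rho$, and every $\varepsilon>0$, it is NP-hard to approximate TMD*

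1. *within $\Omega(h/\log h)$, with one cost function and depth at most $h$;*
2. *within $\Omega(\log\rho/(\log\log\rho)^2)$, with one cost function of spread at most $\rho$;*
3. *within $\lfloor h/2\rfloor-\varepsilon$, with two cost functions and depth at most $h$.*

Thus the best ratio is $\Theta(h)$ for every fixed $m\ge2$. For $m=1$ a factor of $\log h$ remains open. The third result determines the value of spare capacity.

**Theorem 1.3.** *For every $\delta\in(0,1]$ and every depth, a $\delta$-feasible assignment of expected utility at least $\frac{\delta}{136m}\mathrm{OPT}$ can be found in polynomial time. For every fixed $\delta\in(0,1/250)$, it is NP-hard to find a $\delta$-feasible assignment of utility at least $250\delta\cdot\mathrm{OPT}$, even with one cost function.*

For fixed $m$ the best ratio is therefore $\Theta(1/\delta)$. We do not claim that the dependence on $m$ is optimal. The algorithm exceeds a budget by at most $\delta$ times the cost of one stream. For $\delta=1$ this is the kind of resource augmentation used in [14], and the ratio is $O(m)$ on every tree.

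### 1.2 Previous work

Patt-Shamir and Rawitz [14] gave an $O(m_sm_c\log(2\alpha m_c))$-approximation for MMD, where the skew $\alpha$ measures the variation in utility per unit load. In their basic case, resource augmentation gains only a factor of 2. Depth one is also related to two-stage submodular maximization [3]. Emek et al. [10] study multicast in capacitated trees where each request is a prescribed subtree. In TMD the algorithm chooses the subtree. We know of no earlier approximation thresholds for TMD beyond depth one.

The bound $8m(h+1)$ is a direct application of the knapsack contention resolution scheme of Chekuri, Vondrák and Zenklusen [8]; see also [4]. We include its short proof, but the new part of Theorem 1.2 is the hardness. The algorithm of Theorem 1.3 uses sampling and alteration in the manner of work on unsplittable flow [7].

Random priorities are a standard tool in contention resolution [1]. The analysis closest to that of Section 2 is by Bérczi et al. [6]. They obtain the guarantee $1-\ln2$ for the laminar matroid secretary problem by following a Poisson process through nested capacities. Those works select a single set, whereas a gateway's selection must serve all of its branches at once.

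Our reduction follows Feige's proof for Maximum Coverage [11] and its adaptations to concave coverage [9, 5]. The trees that we use in place of their partition systems are new. Section 5 builds on the conflict between one large item and many small ones, which also gives the tight example for the knapsack scheme of Goemans and Pan [12]. At one node this conflict costs a constant factor. We show how multicast makes the cost accumulate.

### 1.3 Solution overview and paper organization

1. In Section 2 we round a linear program by admitting Poisson requests in order of arrival. By the ballot theorem, a request at time $t$ passes *all* capacities on a path with probability at least $1-t$. Integration over $t$ gives $1/2$.
2. In Section 3 we treat arbitrary costs. If cheap streams have priority, the probability that a budget blocks a stream decreases geometrically with the scale of that budget.
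3. In Section 4 we reduce hardness to the construction of a finite *template*, and give a template that matches Section 2 exactly.
4. In Section 5 we give templates for unequal costs. In the main one, the streams delivered along a path must form a dense subgraph of a random graph, unless they come from a planted solution.

## 2 The Uniform Problem: Equal Bitrates

In this section we prove the algorithmic part of Theorem 1.1.

**Preliminaries.** All our algorithms start from an optimal solution of the following relaxation:

$$\begin{aligned}
\max\quad&\textstyle\sum_{v,S}w_v(S)\,x_v(S)\\
\text{s.t.}\quad&0\le x_v(S)\le1,\\
&x_v(S)\le x_u(S)&&\text{if $u$ is the parent of $v$},\\
&\textstyle\sum_Sc(S)\,x_v(S)\le B&&\text{for each constraint $(c,B)$ of $v$},\\
&x_v(S)=0&&\text{if $c(S)>B$ for some constraint $(c,B)$ of $v$}.
\end{aligned}$$

Its value is at least OPT. As usual, we ignore the arbitrarily small error caused by sampling real numbers with finite precision. We write $[n]=\{1,\dots,n\}$ and $z^+=\max\{z,0\}$.

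We use the ballot theorem of Takács [16]: if $\xi_1,\dots,\xi_n$ are exchangeable nonnegative integer random variables with sum $r$, then

$$\Pr\big[\xi_1+\dots+\xi_k<k\text{ for all }k\in[n]\big]=(1-r/n)^+ .$$

**Lemma 2.1.** *The function $\beta$ is nonincreasing under inclusion, $\beta(\mathcal K\cap[n])\to\beta(\mathcal K)$, and $\beta(\{1,2,\dots\})=1/2$.*

*Proof.* The first two claims follow from the definition and bounded convergence. Given $\Pi(tn)$, the increments $\Pi(tk)-\Pi(t(k-1))$, $k\in[n]$, are exchangeable. Hence

$$\beta([n])=\int_0^1\mathbb E\big(1-\Pi(tn)/n\big)^+dt .$$

By the law of large numbers this tends to $\int_0^1(1-t)\,dt=1/2$. ∎

### 2.1 Basic Algorithm: Admit

**Algorithm 1 – Admit$(x)$**

1. Set $A(v)\leftarrow\emptyset$ for every $v$.
2. For each stream $S$, independently draw a Poisson point process of unit intensity on $[0,1]^2$. Each point $(t,y)$ is a *request* $(t,S,y)$.
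3. Process the requests in increasing order of $t$. For request $(t,S,y)$, scan the nodes top-down. Add $S$ to $A(v)$ if $y\le x_v(S)$, $|A(v)|<K_v$, and either $v$ is the root or its parent holds $S$.

The output is feasible, and the expected number of requests is $|\mathcal S|$.

**Performance Analysis.**

**Lemma 2.2.** *Suppose that $\mathcal K$ contains 1 and all finite capacities on the path from the root to $v$. Then $\Pr[S\in A(v)]\ge\beta(\mathcal K)\,x_v(S)$ for every stream $S$.*

*Proof.* For a node $u$ on the path, let $R_u=\{(S',y):y\le x_u(S')\}$. This subset of $\mathcal S\times[0,1]$ has measure at most $K_u$. The sets $R_u$ decrease along the path, and all of them contain $R_*=\{S\}\times[0,x_v(S)]$.

Since these sets are nested, there is a measure-preserving identification of $\mathcal S\times[0,1]$ with $[0,|\mathcal S|]$ that turns each of them into an initial segment, up to null sets. Call the image of $(S',y)$ the *height* of the request $(t,S',y)$. Add independent dummy requests at heights above $|\mathcal S|$. The pairs (time, height) then form a unit-intensity Poisson process on $[0,1]\times[0,\infty)$.

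Call a request *good* if its height is at most $x_v(S)$ and, for every $k\in\mathcal K$, fewer than $k$ earlier requests have height at most $k$.

A good request lies in $R_*$. When it is processed, each stream held by a path node $u$ was put there by an earlier request in $R_u$, whose height is at most $K_u$. So no node of the path is full, and $S$ reaches $v$.

There is at most one good request. Indeed, $1\in\mathcal K$ and $x_v(S)\le1$, so a good request is the earliest request of height at most 1. Hence $\Pr[S\in A(v)]$ is at least the expected number of good requests.

The heights of the requests before time $t$ form a Poisson process of rate $t$. By the Mecke formula [13], the expected number of good requests is

$$x_v(S)\int_0^1\Pr\big[\Pi(tk)<k\text{ for all }k\in\mathcal K\big]\,dt=\beta(\mathcal K)\,x_v(S).\qquad∎$$

Taking $\mathcal K=\{1,2,\dots\}$ shows that Admit is a 2-approximation algorithm.

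### 2.2 Removing the Loss at the Server

Suppose that $1\in\mathcal K$, that all non-root capacities lie in $\mathcal K$, and that the root has capacity $K$. If $K=\infty$, Lemma 2.2 applies directly. Otherwise, fix $\varepsilon'>0$.

If $K\le1/\varepsilon'^2$, we enumerate the set of streams held by the root. For each choice we discard all other streams, remove the root constraint, solve the relaxation and run Admit. The best output has expected utility at least $\beta(\mathcal K)\,\mathrm{OPT}$.

If $K>1/\varepsilon'^2$, we run Admit on the original instance. Since $\frac{d}{dz}\mathbb E(\Pi(z)-K)^+=\Pr[\Pi(z)\ge K]$, we have

$$\beta(\mathcal K)-\beta(\mathcal K\cup\{K\})\le\int_0^1\Pr[\Pi(tK)\ge K]\,dt=\frac{\mathbb E(\Pi(K)-K)^+}{K}\le\frac1{\sqrt K}<\varepsilon'.$$

As $\beta(\mathcal K)\ge1/2$, a small enough $\varepsilon'$ gives the ratio $1/\beta(\mathcal K)+\varepsilon$.

## 3 Instances with Arbitrary Costs

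In this section we give the algorithms of Theorems 1.2 and 1.3.

### 3.1 Sampling and Filtering

Algorithm Filter has parameters $\lambda\in(0,1]$ and $\delta\in[0,1]$, and uses an order $\prec_c$ on the streams for each cost function $c$.

**Algorithm 2 – Filter$(x,\lambda,\delta,\prec)$**

1. Draw independent uniform numbers $y_S\in(0,1]$. Stream $S$ is *sampled at $u$* if $y_S\le\lambda x_u(S)$.
2. Let $Z_u^c(S)$ be the total $c$-cost of the streams $S'\prec_cS$ that are sampled at $u$. A constraint $(c,B)$ of $u$ *blocks* $S$ if $Z_u^c(S)+c(S)>B+\delta c(S)$.
3. Let $A(v)$ consist of the streams that are sampled at $v$ and are blocked neither at $v$ nor at any ancestor of $v$.

The sets $A(v)$ are nested along every path. Consider a constraint $(c,B)$ of $v$, and let $S$ be the last stream of $A(v)$ under $\prec_c$. Since $S$ is not blocked, the cost of $A(v)$ is at most $B+\delta c(S)$. Since $x_v(S)>0$, we have $c(S)\le B$. So $A$ is $\delta$-feasible.

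In the next two proofs we condition on $S$ being sampled at $v$. This event has probability $\lambda x_v(S)$ and is independent of all the variables $Z_u^c(S)$. It implies that $c(S)\le B$ for every constraint on the path to $v$. Also, $\mathbb EZ_u^c(S)\le\lambda B$ for every constraint $(c,B)$ of $u$.

**Lemma 3.1.** *Let $\delta>0$ and $\lambda=\delta/(68m)$, and let each $\prec_c$ list the streams by nondecreasing cost. Then $\Pr[S\in A(v)]\ge\lambda x_v(S)/2$.*

*Proof.* Fix a cost function $c$ and write $s=c(S)$ and $Z_u=Z_u^c(S)$. If $s=0$ then $Z_u=0$, and $S$ is never blocked on account of $c$. So assume that $s>0$.

Put a constraint $(c,B)$ of the path in group $r\ge0$ if $2^rs\le B<2^{r+1}s$. For a nonempty group $r$, let $u_r$ be its node closest to the root. The variable $Z_u$ does not increase down the path. Therefore, if some constraint of group $r$ blocks $S$, then

$$Z_{u_r}>(2^r-1+\delta)s .$$

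For $r=0$, Markov's inequality bounds the probability of this event by $2\lambda/\delta$.

For $r\ge1$, the event implies $Z_{u_r}>2^{r-1}s$, whereas $\mathbb EZ_{u_r}\le2^{r+1}\lambda s\le2^{r-2}s$. The variable $Z_{u_r}$ is a sum of independent terms in $[0,s]$, so its variance is at most $2^{r+1}\lambda s^2$. Chebyshev's inequality bounds the probability by $32\lambda/2^r$.

Summing over the groups gives at most $34\lambda/\delta$. Summing over the cost functions of the path gives at most $1/2$. ∎

This proves the algorithmic part of Theorem 1.3. For strict budgets we use the opposite order, as in [8].

**Lemma 3.2.** *Let $\delta=0$ and $\lambda=1/(4m(h+1))$, and let each $\prec_c$ list the streams by nonincreasing cost. Then $\Pr[S\in A(v)]\ge\lambda x_v(S)/2$.*

*Proof.* If a constraint $(c,B)$ of $u$ blocks $S$, then $Z_u^c(S)>B/2$. This is immediate if $c(S)\le B/2$. Otherwise, some predecessor of $S$ is sampled, and its cost alone exceeds $B/2$. By Markov's inequality each constraint blocks $S$ with probability at most $2\lambda$. The path has at most $m(h+1)$ constraints. ∎

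### 3.2 Bounded Spread

Suppose that there is a single cost function, and let $B_v$ be the budget of $v$, possibly $\infty$. We classify and select, as in [14]. Send the zero-cost streams everywhere, and scale the other costs to lie in $[1,\rho]$. Class $r$ consists of the streams with cost in $[2^r,2^{r+1})$.

For class $r$, form a uniform instance with $K_v=\max\{1,\lfloor B_v/2^{r+1}\rfloor\}$. Set $w_v(S)=0$ whenever $S$ exceeds a budget on the path to $v$. Any solution of this instance becomes feasible for the original one, with no loss of utility, when such pairs $(v,S)$ are deleted.

An optimal assignment gives $v$ at most $\lfloor B_v/2^r\rfloor\le3K_v$ streams of class $r$. Hence one third of its restriction to the class is feasible for the relaxation of the uniform instance, and Admit recovers a sixth of the utility of that restriction. Choosing the best class gives the ratio $6(1+\lfloor\log_2\rho\rfloor)$.

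## 4 Tightness of Theorem 1.1

We first give a general reduction, which is also used in Section 5.

### 4.1 Reduction from Label Cover

A *template* has $N$ *positions*, each with a positive rational cost under every cost function. It also has numbers $\delta\in[0,1]$, $Y$ and $W$, and a concave nondecreasing function $\varphi:[0,\infty)\to[0,\infty)$.

For every finite nonempty set $\Lambda$ of *labels*, the template specifies a forest $F_\Lambda$ with constraints, and with utilities for the streams $(i,b)\in[N]\times\Lambda$. Stream $(i,b)$ has the costs of position $i$. We require three properties.

- **(T1)** For each label $b$, some feasible assignment of the streams $(1,b),\dots,(N,b)$ has utility at least $Y$.
- **(T2)** If the streams in a set $X$ have pairwise distinct labels, then every $\delta$-feasible assignment of $X$ has utility at most $\varphi(|X|)$.
- **(T3)** In a $\delta$-feasible assignment no node can hold two streams that it wants, even if streams may be duplicated. Moreover, $\sum_v\max_Sw_v(S)\le W$.

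**Lemma 4.1.** *Fix a template and $\varepsilon>0$. It is NP-hard to distinguish TMD instances with $\mathrm{OPT}\ge Y$ from instances in which every $\delta$-feasible assignment has utility at most $\varphi((1+\delta)N)+\varepsilon$. The instances consist of copies of one forest $F_\Lambda$ attached to a root. The root has one constraint, which uses the first cost function of the template.*

*Proof.* A Label Cover instance is a biregular bipartite graph $(V_1,V_2,E)$ with a map $\pi_e:\Sigma\to\Lambda$ for each edge. A labeling assigns an element of $\Sigma$ to each vertex of $V_1$ and an element of $\Lambda$ to each vertex of $V_2$. It satisfies $e=(x,y)$ if $\pi_e$ maps the label of $x$ to that of $y$. For every $\eta>0$ there are finite sets $\Sigma,\Lambda$ for which it is NP-hard to distinguish fully satisfiable instances from those in which at most an $\eta$ fraction of the edges can be satisfied [2, 15, 11].

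*Construction.* Let $c_i$ be the first cost of position $i$. Choose $s>0$ so that every $n_i=s/c_i$ is an integer. Create a stream $(i,g,x,a)$, with the costs of position $i$, for all $i\in[N]$, $g\in[n_i]$, $x\in V_1$ and $a\in\Sigma$. The root has budget $Ns|V_1|$.

A *test* consists of a vertex $y\in V_2$ and, for each $i\in[N]$, an edge $e_i=(x_i,y)$ and an index $g_i\in[n_i]$. There are polynomially many tests. For each test, attach a copy of $F_\Lambda$ to the root. In this copy, stream $(i,g_i,x_i,a)$ has the utilities of $(i,\pi_{e_i}(a))$, divided by the number of tests. All other streams have utility zero there.

*Completeness.* Given a satisfying labeling, let the root hold all streams $(i,g,x,a)$ in which $a$ is the label of $x$. Their cost is $\sum_in_ic_i|V_1|=Ns|V_1|$. In each test they supply $(1,b),\dots,(N,b)$, where $b$ is the label of $y$. By (T1), $\mathrm{OPT}\ge Y$.

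*Soundness.* Suppose that at most an $\eta$ fraction of the edges can be satisfied, and fix a $\delta$-feasible assignment. Let $\mathcal L(i,g,x)$ be the set of all $a$ such that the root holds $(i,g,x,a)$. For a uniformly random test, let $\mathcal L_i=\mathcal L(i,g_i,x_i)$ and $M=\sum_i|\mathcal L_i|$. Each $x_i$ is uniform in $V_1$, so

$$\mathbb EM=\sum_i\frac{c_i}{s|V_1|}\sum_{g,x}|\mathcal L(i,g,x)|\le(1+\delta)N .$$

Fix $R\ge1$. Call a test *bad* if $M>R$, or if $\pi_{e_i}(\mathcal L_i)$ meets $\pi_{e_j}(\mathcal L_j)$ for some $i\ne j$. By Markov's inequality, $\Pr[M>R]\le2N/R$.

For fixed $i\ne j$, let $p_{ij}$ be the probability that $|\mathcal L_i|,|\mathcal L_j|\le R$ and the two projections meet. Consider the following random labeling, in which an empty list yields an arbitrary label.

- Each $x\in V_1$ chooses a random $g\in[n_i]$ and takes a random element of $\mathcal L(i,g,x)$.
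- Each $y\in V_2$ chooses a random edge $e'=(x',y)$, a random $g'\in[n_j]$ and a random $a'\in\mathcal L(j,g',x')$, and takes $\pi_{e'}(a')$.

This labeling satisfies a random edge with probability at least $p_{ij}/R^2$. Hence $p_{ij}\le R^2\eta$, and a test is bad with probability at most $2N/R+N^2R^2\eta$.

Consider a test that is not bad. Any two of its streams that are held by the root and project to the same label have the same position, so they are duplicates of one template stream. Merging duplicates preserves $\delta$-feasibility, and by (T3) it preserves utility. By (T2), the utility of the test before scaling is at most $\varphi(M)$. For a bad test it is at most $W$, by (T3).

By Jensen's inequality, the total utility is at most

$$\varphi((1+\delta)N)+W\,(2N/R+N^2R^2\eta).$$

Neither $N$ nor $W$ depends on $\Lambda$. So we may choose $R$, and then $\eta$, to make the last term at most $\varepsilon$. ∎

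### 4.2 A Template for Equal Bitrates

By Lemma 2.1, it suffices to prove hardness for finite sets $\mathcal K=\{1=k_1<\dots<k_h\}$. Take $N\ge k_h$ positions of unit cost, $\delta=0$ and $Y=W=1$.

**Construction.** Let $f$ assign a permutation $\sigma_b$ of $[N]$ to each label $b$. Call $\sigma_b(i)$ the *rank* of stream $(i,b)$. Let $I_j(f)$ record, for every $j'\ge j$, the set of streams of rank at most $k_{j'}$.

The nodes of *tier* $j$ are the possible values of $I_j(f)$, and they have capacity $k_j$. For $j<h$, the parent of $I_j(f)$ is $I_{j+1}(f)$. A stream is *live* at $I_j(f)$ if its rank is at most $k_j$. The leaves are the nodes of tier 1. Each leaf wants its live streams, with utility equal to the reciprocal of the number of leaves. Other nodes want nothing.

By symmetry, a uniform $f$ gives a uniform node in each tier. Thus the utility of an assignment is the probability that the leaf $I_1(f)$ holds a live stream, in which case we call the leaf *served*.

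Property (T3) is clear. For (T1), fix $b$ and give each node of tier $j$ its $k_j$ live streams of label $b$.

**Lemma 4.2.** *Draw $r$ independent uniform elements of $[N]$. Let $p(r)$ be the probability that, for every $k\in\mathcal K$, fewer than $k$ of them lie in $[k]$. If $X$ consists of $M$ streams with distinct labels, then the optimal utility of $X$ is*

$$\varphi(M)=\frac1N\sum_{r=0}^{M-1}p(r).$$

*Proof.* The ranks of the streams of $X$ are independent and uniform. Hence, when we pass from a node of tier $j$ to a random child, its live streams from $X$ stay live independently, each with probability $k_{j-1}/k_j$. Streams that are not live are useless.

Suppose that a node of tier $j$ holds $n\le k_j$ live streams. By induction on $j$, the largest fraction of its leaves that can be served is $G_j(n)$, where

$$G_1(n)=n,\qquad G_j(n)=\mathbb E\,G_{j-1}\big(\min\{k_{j-1},\operatorname{Bin}(n,k_{j-1}/k_j)\}\big),$$

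and $G_j$ is nondecreasing. In particular, it is optimal for every node to keep as many live streams as it can, and it does not matter which ones.

So order $X$, and let each node of tier $j$ keep the first $k_j$ live streams available to it, or all of them if there are fewer. By induction from the top tier, each node keeps an initial segment of the streams of $X$ that are live at it. Therefore the $(r+1)$st stream serves the leaf exactly when its rank is 1 and, for each $k\in\mathcal K$, fewer than $k$ of its $r$ predecessors have rank at most $k$. These events are disjoint and have probabilities $p(r)/N$. ∎

Since $p$ is nonnegative and nonincreasing, the piecewise linear extension of $\varphi$ is concave and nondecreasing. This gives (T2). By Poisson convergence of the multinomial distribution and bounded convergence,

$$\varphi(N)=\int_0^1p(\lfloor tN\rfloor)\,dt\longrightarrow\beta(\mathcal K)\qquad\text{as }N\to\infty .$$

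Lemma 4.1 now gives hardness within $1/\beta(\mathcal K)-\varepsilon$. Taking $\mathcal K=[h]$ for large $h$ gives $2-\varepsilon$. This completes the proof of Theorem 1.1.

## 5 Hardness for Unequal Costs

In this section we prove the lower bounds of Theorems 1.2 and 1.3. A node that takes a large stream has little room for the small streams wanted below it. That room suffices if the small streams are shared by many descendants. In our templates, streams with a common label agree on the levels at which they are widely shared, while streams with different labels agree only by chance.

**Preliminaries.** We number the levels of a tree from the top, starting at 1, and count a node among its own descendants. The following lemma lets us prescribe the amount of sharing at every level.

**Lemma 5.1.** *Let $n_1,\dots,n_j$ satisfy $n_j=1$, and suppose that each $n_i/n_{i+1}$ is an integer dividing $\Delta$. Then level $j$ of a complete $\Delta$-ary tree can be partitioned into classes so that, for each node of level $i\le j$, its descendants in level $j$ are divided evenly among exactly $n_i$ classes.*

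*Proof.* Identify the nodes of level $j$ with words $(z_1,\dots,z_{j-1})\in[\Delta]^{j-1}$. Classify a word by the residues of $z_i$ modulo $n_i/n_{i+1}$, for all $i<j$. ∎

Both templates use a complete $\Delta$-ary tree with $P$ leaves, a finite set of *patterns* $\omega$, and $L$ *stages*. Each stage has one level whose nodes want its streams. For each pattern we partition that level into *$\omega$-classes* by Lemma 5.1, and number the classes by distinct elements of $[P]$. We take $\Delta$ to be a common multiple of all the ratios involved.

A *seed* consists of a pattern $\omega$ and permutations $\sigma_1,\dots,\sigma_L$ of $[P]$. The forest $F_\Lambda$ contains one copy of the tree for each function from $\Lambda$ to seeds. Within a copy, the seed of a stream is the seed of its label. The utility of a node for a stream that it wants is the reciprocal of the number of forest nodes in its level.

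A *random path* is a uniform root-to-leaf path in a uniform copy. Under this choice the seeds of different labels are independent and uniform, and they are independent of the route taken within the copy. Given an assignment, let $J$ be the set of streams held by a node of the path that wants them. The utility of the assignment is $\mathbb E|J|$.

### 5.1 One Cost Function

**Construction.** Fix integers $q\ge4$ and $L\ge2$. Let $\delta=1/q$ and $s_\ell=(qL)^{L-\ell}$. The tree has $L$ levels, one per stage. A node of level $\ell$ has budget $(1+\delta)s_\ell$.

The patterns are the vectors $\omega\in\{0,1\}^L$. The $\omega$-classes of level $j$ are given by Lemma 5.1 with the numbers

$$n_\omega(\ell,j)=\frac{s_\ell}{L\,q^{\omega_\ell}s_j}\quad(\ell<j),\qquad n_\omega(j,j)=1 .$$

Consecutive ratios lie in $\{1,q,L,qL,q^2L\}$, so they are integers.

The positions are the pairs $(\ell,p)\in[L]\times[P]$, so $N=LP$. Position $(\ell,p)$ has stage $\ell$ and cost $s_\ell$. A node of level $\ell$ wants a stream of position $(\ell,p)$ if the seed of the stream has $\omega_\ell=1$ and $\sigma_\ell$ maps the number of the node's $\omega$-class to $p$.

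Since $(1+\delta)^2\le1+3\delta<2$, property (T3) holds with $W=L$.

For (T1), fix a label. Give each node the streams of this label that are wanted by its descendants. In a copy where the label has pattern $\omega$, the load at level $\ell$ is at most

$$\omega_\ell s_\ell+\sum_{j>\ell}n_\omega(\ell,j)\,s_j\le\big(\omega_\ell+q^{-\omega_\ell}\big)s_\ell\le(1+\delta)s_\ell .$$

Here $|J|=\sum_\ell\omega_\ell$, so (T1) holds with $Y=L/2$.

**Lemma 5.2.** *Property (T2) holds with $\varphi(M)=96\delta L+32\ln(1+M/P)+6$.*

*Proof.* Fix a set $X$ of $M$ streams with distinct labels and a $\delta$-feasible assignment of $X$. Let $\mu=M/P$. By (T3), $J$ has at most one stream per stage.

Say that a stream of stage $\ell$ *conflicts* with a stream $S'$ of stage $j>\ell$ if the pattern of $S'$ has $\omega_\ell=0$. Let $C$ be the number of conflicting pairs in $J$.

*The budgets allow few conflicts.* Condition on the path passing through a node $u$ of level $\ell$ that holds a stream it wants. The other streams held by $u$ cost at most $3\delta s_\ell$ in total. Suppose that one of them has stage $j>\ell$ and $\omega_\ell=0$. It is wanted on the rest of the path with probability at most

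$$1/n_\omega(\ell,j)=Ls_j/s_\ell .$$

Every stream of $J$ from a later stage is held by $u$. So the conditional expected number of conflicts between the stream that $u$ wants and later streams of $J$ is at most $3\delta L$. Summing over levels gives

$$\mathbb EC\le3\delta L\cdot\mathbb E|J| .\tag{1}$$

*Large sets have many conflicts.* Call a set of $k$ streams of $X$ *light* if their stages are distinct, all of them are wanted on the path, and at most $k(k-1)/8$ pairs conflict. Let $\kappa$ be the largest size of a light set.

A stream of stage $j$ is wanted on the path with probability $1/(2P)$. Given this event, its bits $\omega_1,\dots,\omega_{j-1}$ are uniform. Different streams of $X$ have independent seeds. Hence, given that $k$ streams of distinct stages are all wanted, their $\binom k2$ conflict indicators are independent fair bits. By Hoeffding's inequality and a union bound,

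$$\Pr[\text{there is a light set of size }k]\le\frac{M^k}{k!}\,(2P)^{-k}\,e^{-k(k-1)/16}.$$

For $k\ge1+16\ln(1+\mu)$ this is at most $2^{-k}/k!$. Since $\sum_kk2^{-k}/k!<1$, we get

$$\mathbb E\kappa\le2+16\ln(1+\mu).\tag{2}$$

*Combining the bounds.* Let $a=48\delta L$. If $J$ is light, then $|J|\le\kappa$. If $J$ is not light and $|J|\ge a+1$, then $C>|J|(|J|-1)/8\ge a|J|/8$. So in every case

$$|J|\le\kappa+a+1+8C/a .$$

By (1), $8\,\mathbb EC/a\le\mathbb E|J|/2$. Therefore $\mathbb E|J|\le2(\mathbb E\kappa+a+1)$, and (2) completes the proof. ∎

We apply Lemma 4.1 with $\varepsilon=1$. As $(1+\delta)N/P\le2L$, the gap is at least

$$\frac{L/2}{96L/q+32\ln(1+2L)+7},\tag{3}$$

and it holds against $(1/q)$-feasible assignments.

*Proof of the lower bound in Theorem 1.3.* For the $\delta$ of the theorem, take $q=\lfloor1/\delta\rfloor$. Every $\delta$-feasible assignment is $(1/q)$-feasible. As $L\to\infty$, the gap (3) tends to $q/192$, which exceeds $1/(250\delta)$. ∎

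*Proof of parts 1 and 2 of Theorem 1.2.* Take $q=L$. Then the gap (3) is $\Omega(L/\log L)$, the depth is $L$, and the spread is less than $L^{2L}$. For part 1, take $L=h$. For part 2, take the largest $L$ with $L^{2L}\le\rho$, which is $\Theta(\log\rho/\log\log\rho)$. ∎

### 5.2 Two Cost Functions

In the previous template, two unrelated streams avoid a conflict with probability $1/2$. This is the source of the logarithm. A second cost function makes the probability arbitrarily small.

**Construction.** Fix $L\ge2$ and an integer $T\ge3$. Let $\delta=0$ and $s_\ell=(LT^{2T})^{L-\ell}$. For a *color* $t\in[T]$, let

$$\theta_1(t)=T^{-t},\qquad\theta_2(t)=T^{\,t-2T-1}.$$

The tree has $2L$ levels, named $(1,1),(1,2),\dots,(L,1),(L,2)$ from the top. A node of level $(\ell,e)$ has the single constraint $(c_e,s_\ell)$.

The positions are the triples $(\ell,t,p)\in[L]\times[T]\times[P]$, so $N=LTP$. Such a position has stage $\ell$, color $t$, and cost $(1-\theta_e(t))s_\ell$ under $c_e$. This cost lies in $(s_\ell/2,s_\ell)$. Hence a node of level $(\ell,e)$ holds at most one stream of stage $\ell$.

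The patterns are the vectors $\omega\in[T]^L$. The $\omega$-classes of level $(j,2)$ are given by Lemma 5.1. The prescribed number is 1 at levels $(j,1)$ and $(j,2)$. At level $(\ell,e)$ with $\ell<j$ it is

$$\frac{\theta_e(\omega_\ell)\,s_\ell}{L\,s_j}.$$

Each consecutive ratio has the form $T^i$ or $LT^i$ with $i\ge0$, so it is an integer.

A node of level $(\ell,2)$ wants a stream of position $(\ell,t,p)$ if the seed of the stream has $\omega_\ell=t$ and $\sigma_\ell$ maps the number of the node's $\omega$-class to $p$. Property (T3) holds with $W=L$.

For (T1), again give each node the streams of one label that are wanted by its descendants. A node of level $(\ell,e)$ holds one stream of stage $\ell$, of cost $(1-\theta_e(\omega_\ell))s_\ell$. Its streams of later stages cost at most $\theta_e(\omega_\ell)s_\ell$ in total. So the assignment is feasible, and $Y=L$.

**Lemma 5.3.** *Property (T2) holds with $\varphi(M)=1+\dfrac{4L^2}{T}+\dfrac{M}{TP}\sqrt{L/T}$.*

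*Proof.* Fix a set $X$ of $M$ streams with distinct labels and a feasible assignment of $X$. Let $\mu=M/(TP)$.

Let $S$ have stage $\ell$ and color $t$. Let $S'$ have stage $j>\ell$, and let $t'$ be coordinate $\ell$ of its pattern. The pair *conflicts* if $t'\ne t$. The conflict has type $e=1$ if $t'<t$, and type $e=2$ if $t'>t$. In both cases $\theta_e(t')\ge T\theta_e(t)$. Let $C$ be the number of conflicting pairs in $J$.

If $S,S'\in J$, both are held by the path node $u$ of level $(\ell,e)$. Condition on $u$. This determines the only candidate for $S$, and the other streams of $u$ have total $c_e$-cost at most $\theta_e(t)s_\ell$. A stream $S'$ that has a conflict of type $e$ with $S$ is wanted on the rest of the path with probability at most

$$\frac{Ls_j}{\theta_e(t')\,s_\ell}\le\frac{2L\,c_e(S')}{T\,\theta_e(t)\,s_\ell}.$$

Over the streams held by $u$, these probabilities sum to at most $2L/T$. Summing over the $2L$ levels gives $\mathbb EC\le4L^2/T$.

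Let $D$ count the pairs of streams of $X$ that have distinct stages, are both wanted on the path, and do not conflict. A given pair with distinct stages is counted with probability $(TP)^{-2}/T$. So $\mathbb ED\le\mu^2/T$.

We have $|J|\le L$, and also $|J|\le1+\binom{|J|}2\le1+C+D$. Hence $|J|\le1+C+\min\{D,L\}$. Finally,

$$\mathbb E\min\{D,L\}\le\min\{\mu^2/T,\,L\}\le\mu\sqrt{L/T}.\qquad∎$$

*Proof of part 3 of Theorem 1.2.* Take $L=\lfloor h/2\rfloor$, so that the instances have depth $2L\le h$. We have $Y=L$, while

$$\varphi(N)=1+4L^2/T+L^{3/2}/\sqrt T\longrightarrow1\qquad\text{as }T\to\infty .$$

Lemma 4.1 therefore gives hardness within $L-\varepsilon$. ∎
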